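# Functional Measurement Error in Nonparametric Regression: Minimax Rates and the Value of Replicates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Corrections for functional measurement error are largely confined to parametric regression. We determine how accurately an unrestricted regression function can be recovered. The covariate is a random curve subject only to moment bounds, each of $n$ curves is measured $m$ times with Gaussian process error, and the response is binary or Gaussian. For smoothness at most two, the minimax rate is found up to constants for every error covariance. For higher smoothness it is found up to a power of $\log\log n$, and exactly for commuting covariances with polynomial spectra, apart from one boundary case. The cost of the error is governed by the trace of the square root of its covariance, with a transition at Brownian roughness. Replicates enter through $m\log n$, which determines how many are needed to remove this cost. For Gaussian covariates and smoothness at most one, the transition disappears.

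## 1 Introduction

When a covariate is a curve, the error in measuring it is usually a curve as well. Chakraborty & Panaretos (2017) treated such errors in functional linear and quadratic regression. Jadhav & Ma (2018) carried the conditional score of Stefanski & Carroll (1987) over to generalized functional linear models, with a Gaussian error process, replicates and no model for the true covariate. They raised the question of how much additional data to collect, and proposed nonparametric regression as the next problem. For a scalar covariate with Gaussian error and a regression function of smoothness $\alpha$, the optimal squared error is $(\log n)^{-\alpha}$ (Fan & Truong, 1993). For error-free curves, Meister (2016) obtained logarithmic minimax rates when $\alpha\le1$. The work closest to ours is Guha Niyogi & Dey (2026), who constructed deconvolution weights in Banach spaces. They recover the scalar rate when the regression depends on a fixed finite-dimensional projection. For one infinite product design and $\alpha<1$ they obtain the uniform error $(\log n)^{-\alpha/4}$, which is sharp for their weights. We know of no minimax theory in which both the covariate and its error are infinite dimensional.

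We provide such a theory. The covariate needs no density, small ball probabilities or independent scores, and its covariance need not commute with that of the error. The main difficulty is the lower bound. In fixed dimension, noise in one direction already determines the rate of deconvolution (Dedecker & Michel, 2013). Here the effects of all directions accumulate, and we capture this with binary codes whose coordinates have arbitrary weights.

Several tools are borrowed. Correction by imaginary noise is due to Stefanski (1989); see also Stefanski, Novick & Devanarayan (2005). Nonnegative band-limited kernels appear in Caillerie et al. (2011). Our code combines random linear codes (Ozarow & Wyner, 1984) with the secret sharing scheme of Komargodski, Naor & Yogev (2018). Secret sharing was linked to approximation lower bounds by Bogdanov et al. (2016). We also use lattice smoothing (Micciancio & Regev, 2007) and the optimality conditions of Bayesian design (Chaloner, 1984).

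## 2 Methods

Let $H=L^2[0,1]$, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in H$ has law $G$. We observe $Y_i$ and
$$W_{ij}=X_i+U_{ij},\qquad j=1,\dots,m .$$
The errors are independent $N(0,K)$ elements of $H$, independent of the $(X_i,Y_i)$. The number $m\ge1$ may depend on $n$. Given $X$, the response is Bernoulli with mean $f(X)$ or is $N(f(X),1)$. Fix an integer $\ell\ge0$, and let $q=4\ell+4$ and $0<\alpha\le\ell+1$.

**Assumption 1.** The function $f$ maps $H$ to $[0,1]$. With $s$ the largest integer below $\alpha$, its Fréchet derivatives of orders $1,\dots,s$ have multilinear norm at most 1, and $\|f^{(s)}(x)-f^{(s)}(x')\|\le\|x-x'\|^{\alpha-s}$.

**Assumption 2.** For all $t\in H$, $(E|\langle X,t\rangle|^q)^{2/q}\le\langle\Gamma t,t\rangle$.

**Assumption 3.** The operator $\Gamma$ has an orthonormal eigenbasis $(\rho_k)$ with eigenvalues $\gamma_1\ge\gamma_2\ge\dots>0$. Put $\tau_k=\sum_{j>k}\gamma_j$. For some $M\ge2$ and all $k\ge1$,
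$$\gamma_k\le M\gamma_{2k},\qquad \tau_k\le Mk\gamma_k,\qquad M^{-1}\le\gamma_1\le M,\qquad \operatorname{tr}K\le M .$$

Assumption 3 covers $\gamma_k\asymp k^{-a}$ for every $a>1$. Positive constants $c,C$ depend only on $M,\ell,\alpha$ unless stated otherwise, and $n$ is larger than such a constant. We write $A\preceq B$ when $B-A$ is positive semidefinite. Since $\tau_k\ge k\gamma_{2k}$ and $\tau_{k-1}\ge\{1+1/(Mk)\}\tau_k$, Assumption 3 gives
$$\tau_k\asymp k\gamma_k,\qquad ck^{-C}\le\tau_k\le Ck^{-1/M},\qquad \gamma_k/\gamma_p\le C(p/k)^C\quad(k\le p).\tag{2.1}$$

The minimax risk is
$$R_n=\inf_{\hat f}\sup_{f,G}E\int(\hat f-f)^2\,dG,$$
where $f$ and $G$ satisfy Assumptions 1 and 2, and estimators may be randomized. Put $L=\lceil\log n\rceil$ and
$$\delta(u)=\inf_T\Big\{\|(I-T)\Gamma^{1/2}\|_{\rm HS}^2+\frac1u\|TK^{1/2}\|_{\rm tr}^2\Big\},\qquad r_n=\delta(mL)+\tau_L .\tag{2.2}$$
Here $T$ ranges over operators of finite rank, and the norms are the Hilbert–Schmidt and trace norms. Theorems 1 and 3 together show that
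$$R_n\asymp r_n^{\alpha}\qquad(0<\alpha\le2),$$
uniformly in $m$ and $K$. By (2.1), terms of order $L^Cn^{-c}$ are negligible compared with $r_n^\alpha$.

If $K\rho_k=\lambda_k\rho_k$ for all $k$, then within a factor of 4,
$$\delta(u)\asymp\inf_{A\text{ finite}}\Big\{\sum_{k\notin A}\gamma_k+\frac1u\Big(\sum_{k\in A}\sqrt{\lambda_k}\Big)^2\Big\}.\tag{2.3}$$
For one inequality, let $T$ project on the coordinates in $A$. For the other, bound both norms in (2.2) from below using diagonal entries, and take $A=\{k:\langle T\rho_k,\rho_k\rangle>1/2\}$.

### 2.1 Estimation

Fix a smooth, real, even function $\chi$ supported in $[-1/2,1/2]$ with $\int\chi^2=1$, and let
$$\kappa(x)=\frac1{2\pi}\Big\{\int\chi(t)e^{\mathrm itx}dt\Big\}^2 .$$
This function is entire. On the real line it is a symmetric Schwartz probability density whose characteristic function vanishes outside $[-1,1]$.

Choose $T$ for which the expression in braces in (2.2), at $u=mL$, is at most $r_n$. Let $e_1,\dots,e_N$ be an orthonormal basis of its range with $TKT^*e_k=\sigma_k^2e_k$. Put $\sigma=\sum\sigma_k=\|TK^{1/2}\|_{\rm tr}$ and
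$$h_k^2=\frac{20\sigma_k\sigma}{mL}+\frac1{nN}.$$
These bandwidths satisfy
$$\sum_k h_k^2\le Cr_n,\qquad \sum_k\frac{\sigma_k^2}{mh_k^2}\le\frac L{20}.\tag{2.4}$$

Let $D=\lceil L^{C}\rceil$, with $C$ so large that $D\ge L$, $D^{-2}\le\tau_L$ and $\tau_D\le\tau_L^{\ell+1}$. Let $\mathcal Q\subset H$ be the finite set in Proposition 2, and let $Q(x)$ be the point of $\mathcal Q$ nearest to $x$, with ties broken in a fixed order. For $z\in\mathcal Q$ define
$$\pi_z(x)=\int_{\mathbb R^N}\mathbf 1\Big\{Q\Big(\sum_ky_ke_k\Big)=z\Big\}\prod_k\frac1{h_k}\kappa\Big(\frac{y_k-\langle Tx,e_k\rangle}{h_k}\Big)dy .$$
For real $x$ this is $P\{Q(Tx+Z)=z\}$, where $Z=\sum h_k\xi_ke_k$ and the $\xi_k$ are independent with density $\kappa$. The formula also defines $\pi_z$ on $H+\mathrm iH$, with the inner product extended bilinearly.

Let $\bar W_i$ be the mean of the replicates. For $m\ge2$ put $V_i=(W_{i1}-W_{i2})/\sqrt{2m}$. For $m=1$ draw $V_i$ from $N(0,K)$. In both cases $\bar U_i=\bar W_i-X_i$ and $V_i$ are independent $N(0,K/m)$ elements. With $\widetilde W_i=\bar W_i+\mathrm iV_i$, let $\hat g$ minimize
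$$S_n(g)=\frac1n\sum_{i=1}^n\sum_{z\in\mathcal Q}\operatorname{Re}\Big[\pi_z(\widetilde W_i)\big\{g_z(\widetilde W_i)^2-2Y_ig_z(\widetilde W_i)\big\}\Big].$$
Here each $g_z(x)$ is a polynomial of degree at most $\ell$ in $\langle x-z,\rho_k\rangle$, $k\le D$, with coefficients in $[-1,1]$. The estimator is $\hat f=\sum_z\pi_z\hat g_z$. It does not depend on $\alpha$.

**Theorem 1.** *Under Assumptions 1–3, $E\int(\hat f-f)^2dG\le Cr_n^\alpha$.*

**Proof.** Let $S(g)=E\sum_z\pi_z(X)\{g_z(X)-f(X)\}^2$. Proposition 1 gives $ES_n(g)=S(g)-Ef(X)^2$. By Jensen's inequality and the definition of $\hat g$,
$$\int(\hat f-f)^2dG\le S(\hat g)\le\inf_gS(g)+2\sup_g|S_n(g)-ES_n(g)| .$$

The criterion $S_n(g)$ is a linear combination, with coefficients bounded by 2, of at most $2|\mathcal Q|(D+1)^{2\ell}$ fixed sample means. Each summand is the real part of $\pi_z(\widetilde W)$ times a monomial of degree at most $2\ell$, possibly times $Y$. Since $E(Y^2\mid X)\le2$, its second moment is at most
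$$2E\big[B(V)^2(1+D+\|X\|+\|\bar U\|+\|V\|)^{4\ell}\big]\le CD^{4\ell}n^{1/5}.$$
Here $B$ is defined in Proposition 1, and we applied the Cauchy–Schwarz inequality conditionally on $X$. As $|\mathcal Q|\le Cn^{1/5}$, the supremum has expectation at most $CL^Cn^{1/5+1/10-1/2}$, which is negligible.

To bound the infimum, let $P_D$ project on $\rho_1,\dots,\rho_D$, and let $g_z$ be the Taylor polynomial of order $s$ of $f\circ P_D$ at $z$. Its coefficients lie in $[-1,1]$. Since $P_Dz=z$,
$$|g_z(x)-f(x)|\le\|x-P_Dx\|^{\min(\alpha,1)}+\|x-z\|^\alpha .$$
Therefore
$$S(g)\le2\tau_D^{\min(\alpha,1)}+2E\|X-Q(TX+Z)\|^{2\alpha}.$$
The first term is at most $Cr_n^\alpha$. For the second,
$$\|X-Q(TX+Z)\|\le2\|(I-T)X\|+2\|Z\|+\operatorname{dist}(X,\mathcal Q).$$
Minkowski's inequality, applied to the squared coordinates, gives
$$(E\|(I-T)X\|^q)^{2/q}\le\|(I-T)\Gamma^{1/2}\|_{\rm HS}^2\le r_n,\qquad (E\|Z\|^q)^{2/q}\le C\sum_kh_k^2 .$$
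Since $2\alpha\le q/2$, the result follows from (2.4) and Proposition 2. ∎

When $m\ge2$, the proof uses $K$ only as an upper bound for the true error covariance. It also applies to deterministic $X_i$, with $G$ their empirical distribution. The next result removes the need to know either operator.

**Theorem 2.** *Let $m\ge2$. Suppose that Assumptions 1–3 hold with $\Gamma=M\,E(X\otimes X)$, and that $\Gamma$ and $K$ commute. Then an estimator constructed from the data, $M$ and $\ell$ alone has risk at most $Cr_n^\alpha$.*

**Proof.** On the first half of the sample, let $\hat K$ and $\hat\Gamma$ be the averages of $mV_i\otimes V_i$ and $M(\bar W_i\otimes\bar W_i-V_i\otimes V_i)$. Both are unbiased. By Chebyshev's inequality, both have Hilbert–Schmidt error at most $\eta=n^{-1/4}$, except with probability $Cn^{-1/2}$.

Apply the construction to the second half with three changes. Replace $K$ by $\hat K+\eta I$. Replace $(\rho_k,\gamma_k)$ by $(\hat\rho_k,\hat\gamma_k+\eta)$, where $(\hat\rho_k,\hat\gamma_k)$ are the leading eigenpairs of $\hat\Gamma$. Take for $T$ an orthogonal projection of rank at most $L$ that minimizes, to within $\eta$,
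$$-\operatorname{tr}(T\hat\Gamma)+\|T(\hat K+\eta I)^{1/2}\|_{\rm tr}^2/(mL).$$
Truncate the estimate to $[0,1]$, and set it to 0 if it is undefined. The exceptional event then contributes at most $Cn^{-1/2}$.

Outside that event, $K\preceq\hat K+\eta I\preceq K+2\eta I$. After adding $\operatorname{tr}\Gamma$, the last display is therefore uniformly within $CL^C\eta^{1/2}$ of the objective in (2.2). By (2.3), with $A$ replaced by $A\cap\{1,\dots,L\}$, the selected $T$ has objective at most $5r_n$.

For $k\le D$, Weyl's inequality shows that $\hat\gamma_k+\eta\in[\gamma_k,2\gamma_k]$. Moreover $\langle\Gamma\hat\rho_k,\hat\rho_k\rangle\le\hat\gamma_k+\eta$, and the trace of $\Gamma$ on the orthogonal complement of $\hat\rho_1,\dots,\hat\rho_k$ is at most $\tau_k+2k\eta\le2\tau_k$. These are the only properties of the basis used in Proposition 2 and Theorem 1. Both proofs thus apply conditionally on the first half, with adjusted constants. ∎

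### 2.2 Lower Bound

Let $\delta_*(u)$ be the supremum of $dv$ over $d\ge1$, $v\ge0$ and orthogonal projections $P$ of rank $d$ such that
$$vP\preceq\Gamma,\qquad uvP\preceq dK.\tag{2.5}$$

**Theorem 3.** *Under Assumption 3 the following hold for both types of response, even if $G$ is revealed to the estimator.*

*(a) If $\alpha\le2$, then $R_n\ge c\,r_n^\alpha$.*

*(b) For every $\alpha$, $R_n\ge c\{\delta_*(mL)+\tau_L\}^\alpha$. In particular, $R_n\ge c\,r_n^\alpha(\log L)^{-2\alpha}$.*

**Proof.** Take $G$ from Proposition 6(a), whose atoms are $\varepsilon=c\tau_L^{1/2}$ apart. By Proposition 7(a), $f$ may take the values $1/2\pm c\varepsilon^\alpha$ at these atoms with independent random signs. A new draw from $G$ differs from $X_1,\dots,X_n$ with probability at least $1/2$, and its sign is then independent of the data. Hence
$$R_n\ge c\tau_L^\alpha.\tag{2.6}$$

Call $(G_0,G_1)$ a *confusable pair* if both laws satisfy Assumption 2, and $G_0*N(0,K/m)$ and $G_1*N(0,K/m)$ are within $1/(2n)$ in total variation. Suppose that $g=1$ on the support of $G_0$, that $g=-1$ on the support of $G_1$, and that $f_\pm=1/2\pm c\varepsilon^\alpha g$ satisfy Assumption 1. Take $G=(G_0+G_1)/2$.

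Passing from $f_+$ to $f_-$ interchanges $G_0$ and $G_1$ in the law of $(Y_i,\bar W_i)$. The residuals $W_{ij}-\bar W_i$ are independent of $(Y_i,\bar W_i)$ and have a fixed law. The two laws of the whole sample are therefore within $1/2$ in total variation. Since $\int(f_+-f_-)^2dG=4c^2\varepsilon^{2\alpha}$, Le Cam's two-point bound gives
$$R_n\ge c\varepsilon^{2\alpha}.\tag{2.7}$$

Write $\delta=\delta(mL)$. If $\delta<4\tau_L$, part (a) follows from (2.6). Otherwise Propositions 6(c) and 7(b) allow $\varepsilon^2=c\delta$ in (2.7), and (a) follows again.

For (b), let $(d,v,P)$ satisfy (2.5) with $u=mL$ and $v>0$. If $d>L$, then $dv\le d\gamma_d\le C\tau_L$, and (2.6) applies. If $d\le L$, Propositions 6(b) and 7(a) allow $\varepsilon^2=cdv$ in (2.7). This proves the first claim.

For the second we may assume $\delta\ge4\tau_L$. Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of the operator $\Sigma$ in Proposition 3. Since $w_k\le\gamma_k$, the first $L$ of them sum to at least $\delta/4$. Some $d\le L$ thus has $w_d\ge w_*:=\delta/\{4d(1+\log L)\}$. The projection on the first $d$ eigenfunctions of $\Sigma$ satisfies (2.5) with $v=dw_*^2/\delta\le w_*$. Hence $\delta_*(mL)\ge\delta/\{16(1+\log L)^2\}$. ∎

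### 2.3 Gaussian Covariate

Like the conditional score, the preceding results do not model the law of $X$. The next theorem shows what a Gaussian model would gain. Its approximation step is of the type used by Adcock, Griebel & Maier (2024).

**Theorem 4.** *Let $X\sim N(0,\Gamma)$, with $\Gamma$ and $K$ known and satisfying Assumption 3. Let $m$ be fixed, let $\alpha\le1$, and suppose that the conditional covariance of $X$ given $\bar W$ is not zero. Then the minimax risk over Assumption 1 is of order $(\log n)^{-\alpha}$. The constants may depend on $\Gamma$, $K$ and $m$.*

**Proof.** Expand $f$ in the orthonormal Hermite products of the variables $\langle X,\rho_k\rangle/\sqrt{\gamma_k}$, with coefficients $f_\nu$. Put $|\nu|=\sum\nu_k/\gamma_k$. For a Lipschitz function $g$, Gaussian integration by parts gives $\sum|\nu|g_\nu^2\le\operatorname{Lip}(g)^2$.

The function $g(x)=\inf_y\{f(y)+\varepsilon^{\alpha-1}\|x-y\|\}$ is $\varepsilon^{\alpha-1}$-Lipschitz and within $\varepsilon^\alpha$ of $f$. Taking $\varepsilon=u^{-1/2}$ gives $\sum_{|\nu|>u}f_\nu^2\le4u^{-\alpha}$.

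The indices with $|\nu|\le u$ involve finitely many coordinates. Add independent Gaussian noise to these coordinates of $\bar W_i$, so that their errors become independent $N(0,M)$ variables. By Mehler's formula, a multiple of the sample mean of $Y$ times the Hermite product of the standardized observed coordinates is unbiased for $f_\nu$. Its variance is at most $2n^{-1}\prod_k(1+M/\gamma_k)^{\nu_k}\le2n^{-1}e^{M|\nu|}$. Furthermore,
$$\sum_{|\nu|\le u}e^{M|\nu|}\le e^{(M+1)u}\prod_k(1-e^{-1/\gamma_k})^{-1}\le e^{(M+1)u+\operatorname{tr}\Gamma}.$$
The series estimator with $u=L/(2M+2)$ thus has risk $O(L^{-\alpha})$.

For the lower bound, choose a unit vector $t$ with $v=\operatorname{var}(\langle X,t\rangle\mid\bar W)>0$. Let $\beta^2=4L/v$ and $f_\pm(x)=1/2\pm c\beta^{-\alpha}\sin(\beta\langle x,t\rangle)$. Given $\bar W$, the phase $\beta\langle X,t\rangle$ modulo $2\pi$ is wrapped normal. Its Fourier series shows that it is within $Ce^{-2L}$ of uniform in total variation. A uniform phase gives the same law of $Y$ under both signs, so the two-point bound completes the proof. ∎

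## 3 Examples

Suppose that $K\rho_k=\lambda_k\rho_k$. In (2.3), a nearly optimal set $A$ contains any given index once $u$ is large. Hence $u\delta(u)$ is bounded if and only if $\sum\sqrt{\lambda_k}<\infty$. For fixed $m$ and $\alpha\le2$, it follows that
$$R_n=O\{(\log n)^{-\alpha}\}\quad\Longleftrightarrow\quad\sum_k\sqrt{\lambda_k}<\infty\ \text{ and }\ \gamma_k=O(k^{-2}).$$
This describes exactly when a noisy curve is no harder than a noisy scalar. By Theorem 4, neither condition is needed for a Gaussian covariate when $\alpha\le1$.

Now let $\gamma_k\asymp k^{-a}$ and $\lambda_k\asymp k^{-b}$, with $a,b>1$. Table 1 gives $r_n$, with constants depending on these sequences. Its last column is the necessary and sufficient condition for $r_n$ to have its error-free order $L^{1-a}$.

**Table 1.** Rates for polynomial spectra, with $L=\lceil\log n\rceil$.

| Error | Order of $r_n$ | Replicates needed |
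|---|---|---|
| $b>2$ | $L^{1-a}+(mL)^{-1}$ | $m\gtrsim L^{a-2}$ |
| $b=2$ | $L^{1-a}+(mL)^{-1}\log^2(mL)$ | $m\gtrsim L^{a-2}\log^2L$ |
| $1<b<2$ | $L^{1-a}+(mL)^{-(a-1)/(a+1-b)}$ | $m\gtrsim L^{a-b}$ |

The upper bounds follow from (2.3) with $A=\{1,\dots,p\}$. Take $p\asymp u^{1/(a-1)}$ for $b\ge2$, and $p\asymp u^{1/(a+1-b)}$ for $b<2$. The lower bound for $b>2$ comes from the first coordinate. For $b=2$, the set $A$ either contains every $k\le u^{1/(2a)}$ or incurs a cost $cu^{-1/2}$. For $b<2$, it either contains or omits half of the indices in $(p,2p]$.

If $b\ne2$, then $\delta_*(u)\ge c\delta(u)$: take $d=1$ in (2.5) for $b>2$, and $d=p$ for $b<2$. Thus $R_n\asymp r_n^\alpha$ for **every** $\alpha>0$ in the first and third rows, and for $\alpha\le2$ in the second.

The two error processes simulated by Jadhav & Ma (2018) behave differently. A squared exponential covariance has $\|K^{1/2}\|_{\rm tr}<\infty$, so $\delta(u)=O(1/u)$ for every $\Gamma$. The Brownian bridge has $b=2$. If $\Gamma$ shares its eigenfunctions, $a\ge2$, $\alpha\le2$ and $m$ is fixed, then
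$$R_n\asymp\Big\{\frac{(\log\log n)^2}{\log n}\Big\}^{\alpha}.$$

In Example 3.7 of Guha Niyogi & Dey (2026), both spectra decay geometrically. Theorem 1 applies with $\gamma_k=Ck^{-3}$ and gives root mean squared error $O\{(\log n)^{-\alpha/2}\}$. This is the square of their rate, although their bound holds for the stronger uniform loss.

## 4 Conclusion

The minimax rate has two parts. The term $\tau_L$ is present even for exactly observed curves, and $\delta(mL)$ is the cost of measurement error. For the second term, doubling the number of replicates is worth as much as squaring the number of subjects. Under Assumption 3, a number of replicates polynomial in $\log n$ always restores the error-free rate, because $\delta(u)\le\tau_L+LM/u$.

Three limitations remain. For $\alpha>2$ the general bounds differ by a factor $(\log\log n)^{2\alpha}$, and we have not closed this gap for Brownian error. The least favorable designs are discrete and depend on $n$, and narrower design classes can have faster rates, as Theorem 4 shows. Finally, we have not studied the computation or finite-sample behavior of the estimator.

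## 5 Appendix

### 5.1 Appendix A

**Proposition 1.** *There is a function $B$ with $\sum_z|\pi_z(x+\mathrm iv)|\le B(v)$ for all $x,v\in H$, and $EB(V)^4\le e^{2L/5}$. If $F$ is $\pi_z$ times a polynomial in finitely many coordinates, then $EF(x+\bar U+\mathrm iV)=F(x)$.*

*Proof.* Plancherel's identity gives $\int|\kappa(y+\mathrm iy')|dy=\int\chi(\theta)^2e^{2\theta y'}d\theta$ for real $y'$. We may therefore take
$$B(v)=\int\exp\Big(\sum_k2\theta_k\langle Tv,e_k\rangle/h_k\Big)\prod_k\chi(\theta_k)^2\,d\theta .$$
For $|\theta_k|\le1/2$, the exponent at $v=V$ is centered Gaussian with variance at most $L/20$, by (2.4). Jensen's inequality gives $EB(V)^4\le e^{8L/20}$.

Put $\zeta=\bar U+\mathrm iV$. The bound above makes $F(x+\zeta)$ integrable. For each real $\phi$, the element $e^{\mathrm i\phi}\zeta$ has the law of $\zeta$. The map $y\mapsto F(x+y\zeta)$ is entire, so the average of $F(x+e^{\mathrm i\phi}\zeta)$ over $\phi$ is $F(x)$. Fubini's theorem finishes the proof. ∎

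**Proposition 2.** *There is a set $\mathcal Q$ of at most $Cn^{1/5}$ points in the span of $\rho_1,\dots,\rho_L$, all of norm at most $D$, such that $E\operatorname{dist}(X,\mathcal Q)^{q/2}\le C\tau_L^{q/4}$ for every $G$ satisfying Assumption 2.*

*Proof.* Let $p=\lceil\eta L\rceil$, with $\eta\in(0,1)$ to be chosen. Write $x_k=\langle x,\rho_k\rangle$ and
$$A(x)=1+p^{-1}\sum_{k\le p}|x_k|/\sqrt{\gamma_k}.$$
Choose the integer $j$ with $A(x)\le2^j<2A(x)$. For $k\le p$, round $x_k$ toward zero to $y_k2^j\sqrt{\gamma_p}$ with $y_k\in\mathbb Z$. Set the other coordinates to zero, and call the result $x^\circ$. Let $\mathcal Q=\{x^\circ:\|x\|\le D\}$.

By (2.1) and $\sum_{k\le p}\log(p/k)\le p$,
$$\sum_{k\le p}\log(1+|y_k|)\le\sum_{k\le p}\Big\{\frac12\log\frac{\gamma_k}{\gamma_p}+\frac{|x_k|}{A(x)\sqrt{\gamma_k}}\Big\}\le C_1p,$$
where $C_1$ does not depend on $\eta$. Since $\sum_{y\in\mathbb Z}(1+|y|)^{-2}<3$, at most $(3e^{2C_1})^p$ integer vectors satisfy this inequality. There are at most $C\log L$ values of $j$. A small $\eta$ thus gives $|\mathcal Q|\le Cn^{1/5}$.

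Next,
$$\|X-X^\circ\|^2\le4A(X)^2p\gamma_p+\sum_{k>p}\langle X,\rho_k\rangle^2 .$$
By Minkowski's inequality, the right side has $L^{q/2}$ norm at most $16p\gamma_p+\tau_p\le C\tau_L$. On the event $\|X\|>D$ we use the point $0\in\mathcal Q$. This event contributes at most $D^{-q/2}E\|X\|^q\le C\tau_L^{q/4}$. ∎

### 5.2 Appendix B

**Proposition 3.** *If $\delta=\delta(u)>0$, there is an operator $\Sigma$ with*
$$0\preceq\Sigma\preceq\Gamma,\qquad u\Sigma^2\preceq\delta K,\qquad\operatorname{tr}\Sigma\ge\delta/2 .$$

*Proof.* Let $H_d$ be the span of $\rho_1,\dots,\rho_d$. Let $\Gamma_d$ and $K_d$ be the compressions to $H_d$ of $\Gamma$ and $K+I/d$. The function
$$\operatorname{tr}\{(\Gamma_d^{-1}+J)^{-1}\}+(\delta/u)\operatorname{tr}(JK_d)$$
is coercive on $J\succeq0$, so it has a minimizer $J$. Put $\Sigma_d=(\Gamma_d^{-1}+J)^{-1}$. The gradient at $J$ is $(\delta/u)K_d-\Sigma_d^2$. It is positive semidefinite and orthogonal to $J$, so
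$$u\Sigma_d^2\preceq\delta K_d,\qquad u\operatorname{tr}(\Sigma_dJ\Sigma_d)=\delta\operatorname{tr}(JK_d).$$

Let $w=\operatorname{tr}\Sigma_d$, which equals $\operatorname{tr}(\Sigma_d\Gamma_d^{-1}\Sigma_d)+\operatorname{tr}(\Sigma_dJ\Sigma_d)$. Take $T=\Sigma_dJ$ on $H_d$ and $T=0$ on its complement. Then $I-T=\Sigma_d\Gamma_d^{-1}$ on $H_d$, and
$$\|(I-T)\Gamma^{1/2}\|_{\rm HS}^2\le w+\tau_d,\qquad\|TK^{1/2}\|_{\rm tr}^2\le\operatorname{tr}(\Sigma_dJ\Sigma_d)\operatorname{tr}(JK_d)\le uw^2/\delta .$$
The second bound uses the Cauchy–Schwarz inequality for Hilbert–Schmidt operators. By (2.2), $\delta\le w+\tau_d+w^2/\delta$. Hence $w\ge\delta/2$ once $\tau_d\le\delta/4$.

Extend $\Sigma_d$ by zero. Since $0\preceq\Sigma_d\preceq\Gamma$, a subsequence converges weakly to some $\Sigma$ with $0\preceq\Sigma\preceq\Gamma$. The traces converge by dominated convergence. For $t\in\bigcup_dH_d$,
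$$u\|\Sigma t\|^2\le\liminf u\|\Sigma_dt\|^2\le\delta\langle Kt,t\rangle,$$
and such $t$ are dense. ∎

**Proposition 4.** *Let $w_1\ge\dots\ge w_d>0$ have sum $w$. Give a set $F$ of coordinates the weight $w(F)=\sum_{k\in F}w_k$. There are a subspace $\Omega_0\subset\mathbb F_2^d$ and a coset $\Omega_1$ of it such that:*

*(i) the support of every word of $\Omega_1$ has weight at least $w/512$;*

*(ii) if $w(F)\le w/512$, some word of $\Omega_1$ vanishes on $F$.*

*Proof.* If $w_1\ge w/30$, take $\Omega_0=\{0\}$ and $\Omega_1=\{(1,0,\dots,0)\}$. Otherwise append coordinates of weight zero until $d=2^{J+3}-1$. Deleting them at the end preserves (i) and (ii).

For $j=1,\dots,J$, let $B_j=\{2^{j+2},\dots,2^{j+3}-1\}$ and $v_j=|B_j|\min_{k\in B_j}w_k$. Since $v_j\ge w(B_{j+1})/2$ for $j<J$,
$$v:=\sum_jv_j\ge(w-15w_1)/2\ge w/4 .$$

*Codes within blocks.* Put $b=|B_j|$, and call a word on $B_j$ *short* if it has at most $b/64$ ones. The binary entropy of $1/64$ is below $1/8$, so there are at most $2^{b/8}$ short words. There exist binary $(b/4)\times b$ matrices $\Phi_j,\Psi_j$ with two properties:

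- no nonzero short word lies in the kernel of $\Phi_j$;
- no nontrivial linear combination of the rows of $\Phi_j$ and $\Psi_j$ is short.

Indeed, uniformly random matrices fail with probability at most $2^{-b/8}+2^{-3b/8}<1$. By the second property, the rows remain independent after any $b/64$ or fewer columns are deleted. Thus $\Phi_j\omega$ and $\Psi_j\omega$ can be prescribed freely while $\omega$ vanishes on any such set of coordinates.

*Combining the blocks.* Call $A\subset\{1,\dots,J\}$ *heavy* if $\sum_{j\in A}v_j>v/2$. Write $\omega^{(j)}$ for the part of $\omega$ in $B_j$. The vector $\Psi_j\omega^{(j)}$ has $2^j$ entries. Label $2^{j-1}$ of them $y_I$, where $I$ ranges over the subsets of $\{1,\dots,j\}$ that contain $j$. For $i\in\{0,1\}$, let $\Omega_i$ consist of the words that vanish on coordinates $1,\dots,7$, have $\Phi_j\omega^{(j)}=0$ for all $j$, and satisfy
$$\sum_{j\in A}y_{A\cap\{1,\dots,j\}}=i\pmod 2\qquad\text{for every heavy }A.\tag{5.1}$$

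To prove (i), let $\omega\in\Omega_1$. The set $\{j:\omega^{(j)}=0\}$ is not heavy, because its sum in (5.1) vanishes. Every other block is not short, and so contributes weight at least $v_j/64$. The total is at least $v/128\ge w/512$.

To prove (ii), let $A_0=\{j:|F\cap B_j|>|B_j|/64\}$. Then $\sum_{j\in A_0}v_j\le64w(F)\le v/2$, so $A_0$ contains no heavy set. Set $y_I=1$ exactly when $I\setminus A_0=\{\max I\}$. For heavy $A$, exactly one term of (5.1) equals 1, namely the term with $j=\min(A\setminus A_0)$.

All labels belonging to a block in $A_0$ are zero, so we take $\omega^{(j)}=0$ there. In every other block, the labels can be realized by a word in the kernel of $\Phi_j$ that vanishes on $F$. This proves (ii). It also shows that $\Omega_1$ is nonempty, and hence a coset of $\Omega_0$. ∎

**Proposition 5.** *Let $G_0,G_1$ be probability laws on a subspace of dimension $d\le L$. Let $S\preceq K/m$ be positive definite on this subspace and zero on its orthogonal complement. If the two characteristic functions agree whenever $\langle St,t\rangle\le32L$, then $G_0*N(0,K/m)$ and $G_1*N(0,K/m)$ are within $1/(2n)$ in total variation.*

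*Proof.* Convolution does not increase total variation, so we may replace $K/m$ by $S$. After a linear change of variables, $S$ is the identity on $\mathbb R^d$.

Write the standard normal density as $\phi^2$ with $\phi>0$. The squared modulus of the unitary Fourier transform of $\phi$ is the $N(0,I/4)$ density. Let $\phi_0$ be obtained by restricting this transform to $\|t\|^2\le8L$. Then
$$\|\phi-\phi_0\|_{L^2}^2=P(\chi_d^2>32L)\le2^{d/2}e^{-8L}.$$
The transform of $\phi_0^2$ vanishes for $\|t\|^2>32L$, so $(G_0-G_1)*\phi_0^2=0$. The required distance is therefore at most
$$\|\phi^2-\phi_0^2\|_{L^1}\le2\|\phi-\phi_0\|_{L^2}\le2e^{-3L}\le1/(2n).\qquad∎$$

**Proposition 6.** *(a) Some discrete $G$ satisfying Assumption 2 has atoms of mass at most $1/(2n)$ that are pairwise at least $c\tau_L^{1/2}$ apart.*

*(b) Let (2.5) hold with $u=mL$, $d\le L$ and $v>0$. There is a confusable pair with disjoint supports, such that distinct points of their union are at least $c(dv)^{1/2}$ apart.*

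*(c) If $\delta=\delta(mL)\ge4\tau_L$, there is a confusable pair whose two supports are at distance at least $c\delta^{1/2}$.*

*Proof.* Let $\kappa_d$ be the product of $d$ copies of $\kappa$, with characteristic function $\hat\kappa_d$. Consider a lattice $\Lambda\subset\mathbb R^d$ with dual $\Lambda^*$, such that nonzero vectors of $2\pi\Lambda^*$ have length at least $\pi\sqrt d$. Give each point $x$ of a translate $\Lambda+y$ the mass $\det(\Lambda)\kappa_d(x)$, and call this measure $\nu_{\Lambda+y}$. By Poisson summation its Fourier transform is
$$\sum_{\theta\in2\pi\Lambda^*}e^{\mathrm i\langle\theta,y\rangle}\hat\kappa_d(t-\theta).$$
Since $\hat\kappa_d$ vanishes outside the ball of radius $\sqrt d$,
$$\hat\nu_{\Lambda+y}(t)=\hat\kappa_d(t)\qquad\text{for }\|t\|\le2\sqrt d.\tag{5.2}$$
Thus $\nu_{\Lambda+y}$ is a probability law with the same moments as $\kappa_d$. As $q$ is even, the Marcinkiewicz–Zygmund inequality shows that every vector $\xi$ with these moments satisfies
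$$(E|\langle\xi,t\rangle|^q)^{2/q}\le C_0\|t\|^2,\tag{5.3}$$
with $C_0$ independent of $d$. We take $C_0\ge2^{14}$. Each law below satisfies Assumption 2 by (5.3).

We also use the Conway–Thompson theorem (Milnor & Husemoller, 1973, Chapter II, Theorem 9.5). For an absolute constant $c_1>0$, every $\mathbb R^d$ contains a self-dual lattice $\Lambda_d$ whose nonzero vectors have length at least $c_1\sqrt d$.

(a) Fix a constant $\eta\le c_1$ with $\eta\sup\kappa\le e^{-2}$. Let $X=(\gamma_L/C_0)^{1/2}\sum_{k\le L}\xi_k\rho_k$ with $\xi\sim\nu_{\eta\Lambda_L}$. The atoms have mass at most $e^{-2L}$. They are at least $c_1\eta(L\gamma_L/C_0)^{1/2}\ge c\tau_L^{1/2}$ apart.

(b) Identify the range of $P$ with $\mathbb R^d$, and pick $y\in\Lambda_d\setminus2\Lambda_d$. Let $G_0$ and $G_1$ be the laws of $(v/C_0)^{1/2}\xi$ for $\xi\sim\nu_{2c_1\Lambda_d}$ and $\xi\sim\nu_{2c_1\Lambda_d+c_1y}$. Their supports are disjoint subsets of $(v/C_0)^{1/2}c_1\Lambda_d$, which gives the separation.

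Take $S=(Lv/d)P\preceq K/m$. If $t\in\mathbb R^d$ and $\langle St,t\rangle\le32L$, then $(v/C_0)\|t\|^2\le4d$. So (5.2) and Proposition 5 apply.

(c) Take $\Sigma$ from Proposition 3 with $u=mL$. Keep its positive eigenvalues among the first $L$, say $w_1\ge\dots\ge w_d$, with eigenfunctions $e_k$. Since the $k$th eigenvalue of $\Sigma$ is at most $\gamma_k$, the retained sum satisfies $w\ge\delta/2-\tau_L\ge\delta/4$. Also
$$S:=\frac L\delta\sum_{k\le d}w_k^2\,e_k\otimes e_k\preceq K/m .$$

For $i\in\{0,1\}$, draw $\omega$ uniformly from the set $\Omega_i$ of Proposition 4. Given $\omega$, draw independent $\xi_k\sim\nu_{2\mathbb Z+\omega_k}$. Let $G_i$ be the law of $\sum_k(w_k/C_0)^{1/2}\xi_ke_k$. The parities of a point of $G_0$ and a point of $G_1$ differ by a word of $\Omega_1$. By Proposition 4(i), their squared distance is at least $w/(512C_0)$.

Let $\langle St,t\rangle\le32L$, write $t_k=\langle t,e_k\rangle$, and put $F=\{k:w_kt_k^2>4C_0\}$. Then
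$$w(F)\le\sum_k\frac{w_k^2t_k^2}{4C_0}\le\frac{8\delta}{C_0}\le\frac w{512}.$$
By (5.2) in dimension one, the conditional characteristic function at $t$ depends on $\omega$ only through its coordinates in $F$. By Proposition 4(ii), a translation that leaves these coordinates unchanged maps $\Omega_0$ onto $\Omega_1$. Hence the characteristic functions of $G_0$ and $G_1$ agree at $t$, and Proposition 5 applies. ∎

**Proposition 7.** *Let $A_0,A_1\subset H$ be disjoint, and let $0<\varepsilon\le C$. Suppose that either*

*(a) distinct points of $A_0\cup A_1$ are at least $\varepsilon$ apart, or*

*(b) $\alpha\le2$ and $\operatorname{dist}(A_0,A_1)\ge\varepsilon$.*

*Then there is a function $g$, equal to $1$ on $A_0$ and $-1$ on $A_1$, such that both functions $1/2\pm c\varepsilon^\alpha g$ satisfy Assumption 1.*

*Proof.* It suffices to find $g$ with $\|g^{(j)}\|\le C\varepsilon^{-j}$ for $0\le j\le s$, and with $g^{(s)}$ Lipschitz with constant $C\varepsilon^{-s-1}$. The Hölder condition then follows from $\min(1,y)\le y^{\alpha-s}$ for $y\ge0$. By scaling we may take $\varepsilon=1$.

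In case (a), fix a smooth $\vartheta$ with $\vartheta(0)=1$ that vanishes on $[1/9,\infty)$. Sum the functions $\pm\vartheta(\|x-y\|^2)$ over $y\in A_0\cup A_1$, with the required signs. Their supports are separated, so the derivative bounds hold.

In case (b) we use the theorem of Lasry & Lions (1986). A bounded 1-Lipschitz function on a Hilbert space is uniformly within $\eta$ of a 1-Lipschitz function whose gradient is Lipschitz with constant $C/\eta$, where $C$ is absolute. Apply this to $\min\{1,\operatorname{dist}(x,A_0)\}$ with $\eta=1/3$. Compose the result with a fixed smooth function equal to $1$ on $(-\infty,1/3]$ and to $-1$ on $[2/3,\infty)$. ∎
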